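# Sharp Depth Laws for Close-loop Control of Linear Networks with Truncated PCA Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Close-loop control defends a neural network by steering its hidden states toward subspaces learned by principal component analysis (PCA). Its error estimates assume that clean states lie exactly in these subspaces, although PCA discards a fraction $\delta$ of their variance. We determine the worst-case cost of this truncation for $T$-layer linear networks whose input-to-layer maps have singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. Fix $\kappa>1$ and the control regularization, and let $T$ be large and $0<\delta\le T^{-3/2}$. The worst-case relative mean squared error on clean data is then $\Theta(\delta T^{3/2})$ for globally optimal control and $\Theta(\delta T)$ for layer-wise control. For input perturbations the ranking is reversed. The worst-case squared Lipschitz constant is $\Theta\big(T^{(\kappa-1)^2/(\kappa^2+1)}\big)$ for optimal control and $\Omega(T)$ for layer-wise control. All lower bounds are attained by networks that compute the identity map when left uncontrolled. The known estimate for exact embeddings therefore has no depth-independent extension to truncated PCA.

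## 1 Introduction

Small input perturbations can change the predictions of deep networks (Szegedy et al., 2013). Chen, Li and Zhang (2021) proposed to counter them at inference time by treating the network as a dynamical system. Their method adds a control to each hidden state. The controls minimize the total squared distance of the states from learned embedding subspaces, plus a quadratic penalty of weight $c$.

Their Theorem 1 analyzes linear networks under a layer-wise version of this controller. For orthogonal weights and an input perturbation $z=z^\parallel+z^\perp$, it gives

$$\|\bar x_T-x_T\|^2=\alpha^{2T}\|z^\perp\|^2+\|z^\parallel\|^2,\qquad \alpha=\frac{c}{1+c}.$$

For general weights, their bound stays bounded in $T$ whenever the input-to-layer maps and their inverses do. In this theory clean inputs are untouched, and depth suppresses the perturbation outside the subspace.

The proof uses the assumption that a clean state triggers no control. The algorithm violates this assumption, because it truncates the PCA of every layer. The effect is visible in their Table 7. On clean CIFAR-10 and CIFAR-100, layer-wise projection scores 92% and 67%, while joint optimization of the controls scores 88% and 60%. Under the attacks tested there, joint optimization is better. We ask how far the error estimate can be extended to the embeddings that the algorithm uses.

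### 1.1 Paper Contributions

Table 1 summarizes the answer.

**Table 1.** Worst cases over the linear networks of Section 3, for fixed $\kappa>1$ and $c>0$, large $T$, and $0<\delta\le T^{-3/2}$.

| Controller | Error on clean data | Squared Lipschitz constant |
|---|---|---|
| Projection of the input only | $O(\delta)$ | $O(1)$ |
| Layer-wise | $\Theta(\delta T)$ | $\Omega(T)$ |
| Globally optimal | $\Theta(\delta T^{3/2})$ | $\Theta\big(T^{(\kappa-1)^2/(\kappa^2+1)}\big)$ |

- We prove that the clean error of optimal control has depth exponent exactly $3/2$, for every $\kappa>1$. The upper bound does not depend on the width or the data distribution. In the matching example, all hidden states have the same Gaussian law and the same PCA subspace.
- We find the exact exponent at which optimal control can amplify a perturbation. The upper bound follows from a monotone quantity along optimal trajectories. A network of width four attains it.
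- We obtain a separation between the two controllers in both directions. In the worst case and at fixed $c$, global optimization is polynomially less accurate and polynomially less sensitive than layer-wise control.

## 2 Related Works

**Close-loop Control of Neural Networks.** Chen et al. (2022) extended the original analysis to nonlinear layers and manifolds by linearization. Chen et al. (2024) computed the error of the globally optimal controller for orthogonal weights. Like the original estimate, these results assume exact embeddings and give zero error on clean inputs. Croce et al. (2022) showed experimentally that adaptive attacks remove much of the reported robustness. Our Lipschitz bounds cover all perturbations, including adaptive ones.

**Linear Quadratic Control.** Skifstad et al. (2026) and Hong et al. (2026) give tracking bounds for steering activations by linear quadratic regulators, the latter with a term for projection loss. Couthures et al. (2026) find the exact worst-case first-step amplification of a finite-horizon regulator over time-invariant plants. Our plants vary with the layer, and we seek matching bounds on the end-to-end growth with depth.

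**Origins of the Techniques.** Linear accumulation of squared errors under successive orthogonal projections is known from the quantum union bound (Gao, 2015). O'Donnell and Venkateswaran (2021) show its tightness with alternately tilted lines. Our layer-wise upper bound reduces to this principle, and two of our examples adapt the alternating tilt. The dyadic path in Lemma 3 follows the pattern of real interpolation (Lions and Peetre, 1964). Theorem 2 uses the Kantorovich inequality and its extremal vectors, the antieigenvectors of Gustafson (1968). Its exponent is similar in spirit to the sharp Hölder exponents for elliptic equations with rough coefficients (Piccinini and Spagnolo, 1972).

## 3 The Close-loop Control Framework with Truncated Embeddings

Consider a linear network $x_{t+1}=\theta_tx_t$ on $\mathbb R^d$, for $0\le t<T$. Put $\Theta_0=I$ and $\Theta_t=\theta_{t-1}\cdots\theta_0$. Throughout, $\kappa>1$ and the network is **$\kappa$-balanced**: all singular values of $\Theta_0,\dots,\Theta_T$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. This excludes exploding and vanishing signals in the uncontrolled network. Unmarked norms are Euclidean or spectral.

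### 3.1 Embedding Subspaces

The clean input $x=x_0$ has a finite second moment $\Sigma=\mathbb E\,xx^\top\ne0$. Layer $t$ has second moment $\Sigma_t=\Theta_t\Sigma\Theta_t^\top$. We use the truncation rule in Appendix B of Chen et al. (2021): keep the fewest leading eigenvectors of $\Sigma_t$ that carry at least a fraction $1-\delta$ of its trace. Let $Q_t$ be the orthogonal projection onto the discarded eigenvectors. Then

$$Q_t\Sigma_t=\Sigma_tQ_t,\qquad \operatorname{tr}(Q_t\Sigma_t)\le\delta\operatorname{tr}\Sigma_t\le\kappa\delta\operatorname{tr}\Sigma. \tag{1}$$

### 3.2 Controllers and Error Measures

The controlled network is $\bar x_{t+1}=\theta_t(\bar x_t+u_t)$. For $c>0$, its objective is

$$J=\sum_{t=0}^{T-1}\Big(\|Q_t(\bar x_t+u_t)\|^2+c\|u_t\|^2\Big). \tag{2}$$

The reconstruction loss is evaluated after the control, as in the error analyses of Chen et al. (2021, Appendix A) and Chen et al. (2024).

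- **Optimal control** (opt) minimizes $J$ over all controls jointly.
- **Layer-wise control** (lw) minimizes each summand in turn, so $u_t=-Q_t\bar x_t/(1+c)$.

In either case $\bar x_T=\Theta_TM\bar x_0$ for a matrix $M$. Define the **clean error** and the **squared Lipschitz constant** by

$$\mathcal E=\frac{\mathbb E\|\Theta_T(M-I)x\|^2}{\mathbb E\|x\|^2},\qquad L=\|\Theta_TM\|^2.$$

If $\bar x_0=x+z$, where $z$ may depend on $x$ and $\|z\|\le\epsilon$, then

$$\mathbb E\|\bar x_T-x_T\|^2\le2\mathcal E\,\mathbb E\|x\|^2+2L\epsilon^2.$$

## 4 Optimal Trajectories via Pontryagin's Maximum Principle

We pull the states back to the input space. Set

$$y_t=\Theta_t^{-1}\bar x_t,\qquad \Delta_t=y_{t+1}-y_t,\qquad G_t=\Theta_t^\top\Theta_t,\qquad W_t=\Theta_t^\top Q_t\Theta_t.$$

Then $u_t=\Theta_t\Delta_t$, $y_T=My_0$, $\kappa^{-1}I\preceq G_t\preceq\kappa I$ and $0\preceq W_t\preceq\kappa I$. The objective becomes

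$$J=\sum_{t<T}\big(y_{t+1}^\top W_ty_{t+1}+c\,\Delta_t^\top G_t\Delta_t\big).$$

It is strictly convex in $(y_1,\dots,y_T)$. Hence a path is optimal if and only if there are co-states $p_t$ with

$$\Delta_t=-c^{-1}G_t^{-1}p_t,\qquad p_{t+1}=p_t-W_ty_{t+1},\qquad p_T=0. \tag{3}$$

Put $V_t=p_t^\top y_t$. By (3), $V_t-V_{t+1}$ is the $t$-th summand of $J$. Thus $V_t$ is the remaining cost and $V_0=\min J$. Cauchy–Schwarz gives

$$\|y_T-y_0\|^2\le T\sum_{t<T}\|\Delta_t\|^2\le\kappa TV_0/c. \tag{4}$$

## 5 Error Analysis for Truncated Embeddings

Write

$$\tau=\frac{T}{1+c},\qquad \beta=\frac{(\kappa-1)^2}{\kappa^2+1}\in(0,1).$$

The positive constants $b,C,\tau_0$ below depend only on $\kappa$. The lower bounds assume $\tau\ge\tau_0$. Since $\alpha^T\le e^{-\tau}$, this is a regime in which the exact-embedding theory predicts strong correction.

**Theorem 1 (clean error).**

(a) *For every $\kappa$-balanced linear network, every data distribution as in Section 3.1, and every $c>0$,*

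$$\mathcal E_{\rm opt}\le C\delta T\min\{\tau,\sqrt\tau\},\qquad \mathcal E_{\rm lw}\le\kappa^3\delta\tau.$$

(b) *If $\tau\ge\tau_0$ and $0<\delta\le1/(T\sqrt\tau)$, there is an instance of width at most $T$ with $\mathcal E_{\rm opt}\ge b\delta T\sqrt\tau$.*

(c) *If $\tau\ge\tau_0$ and $0<\delta\le1/\tau$, there is an instance of width four with $\mathcal E_{\rm lw}\ge b\delta\tau$.*

*The instances in (b) and (c) are $\kappa$-balanced and have $\Theta_T=I$. In each, all clean states have the same centered Gaussian law, and all $Q_t$ equal the same rank-one projection.*

**Theorem 2 (amplification of perturbations).**

(a) *For every $\kappa$-balanced linear network, every $c>0$, and arbitrary orthogonal projections $Q_t$,*

$$L_{\rm opt}\le C\Big(1+\frac{T}{\sqrt{1+c}}\Big)^{\beta}.$$

(b) *If $\tau\ge\tau_0$ and $0<\delta\le1/(6\kappa^2)$, there is a $\kappa$-balanced instance of width four, with PCA embeddings, for which*

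$$L_{\rm opt}\ge b\Big(\frac{T}{\sqrt{1+c}}\Big)^{\beta}.$$

(c) *The instance in Theorem 1(c) has $L_{\rm lw}\ge b\tau$.*

*In (b) and (c), $\Theta_T=I$, the PCA subspaces are uniquely determined, and the amplified perturbation $z$ satisfies $Q_0z=0$.*

Appendix A proves the upper bounds and Appendix B constructs the instances. The theorems have the following consequences.

- **Optimal control needs much more accurate embeddings.** Fix $c$. To guarantee a prescribed small clean error at depth $T$, the truncation level must scale as $T^{-3/2}$, and this scaling suffices. Layer-wise control needs only $T^{-1}$. On the instance of Theorem 1(b) with $\delta=1/(T\sqrt\tau)$, we have $\mathcal E_{\rm opt}\ge b$ while $\mathcal E_{\rm lw}\le\kappa^3/\sqrt T$.
- **The term $\|z^\parallel\|^2$ is unstable under truncation.** If $\delta=0$ and $\Theta_T=I$, a perturbation with $Q_0z=0$ passes through unchanged. For every small $\delta>0$, the worst-case amplification of such a perturbation by optimal control is unbounded in depth.
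- **Very strong regularization removes both effects but weakens the defense.** For $c\ge T^2$, the upper bounds are independent of depth. However, comparison with zero control in (4) gives $\|M_{\rm opt}-I\|\le\kappa T/\sqrt c$. For $c\gg T^2$, the controller therefore corrects almost nothing.
- **The growth comes from controlling hidden layers.** Projecting only the input gives $M=I-Q_0$, and so $\mathcal E\le\kappa\delta$ and $L\le\kappa$.

## 6 Worst-case Examples

We describe the two main constructions informally, for fixed $c$.

**Erasing Clean Features.** The data have one noise coordinate of variance $1$ and about $T/4$ features of variance $\mu$. PCA discards only the noise coordinate. Each feature is mixed slightly into this coordinate at two consecutive late layers, with opposite signs. Carrying a unit of the feature through both layers costs order $\mu^{-2}$. Erasing it gradually over the first half of the network costs order $1/T$. The optimal controller therefore erases features up to variance of order $\sqrt T$. Together they account for an error of order $T^{3/2}$ times the discarded variance.

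**An Expanding Spiral.** Two coordinates have nearly equal variances, close to the truncation threshold. At a sparse set of layers, PCA discards a direction in their plane, and this direction slowly rotates. The optimal trajectory turns with it. Between those layers, the weights make the cheapest turning motion point outward. The result is a spiral whose squared radius grows like $t^\beta$.

## 7 Conclusion

For balanced linear networks with truncated PCA embeddings, we have found the exact worst-case depth exponents of optimal close-loop control. They are $3/2$ for the clean error and $(\kappa-1)^2/(\kappa^2+1)$ for the squared Lipschitz constant. The comparison with layer-wise control points in the same two directions as the experiments of Chen et al. (2021). Our results concern worst cases and exact minimizers, so they do not show that these mechanisms operate in trained nonlinear networks. For $L_{\rm lw}$ we have proved only a lower bound.

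## Appendix A. Error Estimation: Upper Bounds

**Preliminaries.** Put $a=1/(1+c)$ and $\ell=\sqrt{1+c}$. We write $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 Clean Error

The first lemma makes the estimates uniform in $c$.

**Lemma 1.** *For every path $y_0,\dots,y_T$, the optimal cost from $y_0$ satisfies $V_0/c\le12\kappa^2\,\mathcal J(y)$, where*

$$\mathcal J(y)=\sum_{t<T}\big(\|y_{t+1}-y_t\|^2+a\,y_{t+1}^\top W_ty_{t+1}\big).$$

*Proof.* If $c\ge1$, use the path itself, together with $G_t\preceq\kappa I$ and $1/c\le2a$.

If $c<1$, use the path $y_t-r_t$, where $r_0=0$ and $r_{t+1}=\Theta_t^{-1}Q_t\Theta_ty_{t+1}$. Its reconstruction losses vanish, and $\|r_{t+1}\|^2\le\kappa\,y_{t+1}^\top W_ty_{t+1}$. Therefore

$$V_0/c\le3\kappa\sum_t\|y_{t+1}-y_t\|^2+6\kappa^2\sum_ty_{t+1}^\top W_ty_{t+1}.$$

The claim follows because $a>1/2$. ∎

The next lemma uses the fact that $Q_t$ is a spectral projection of $\Sigma_t$.

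**Lemma 2.** *If $N$ is a sum of at most $n$ of the matrices $W_t$, then*

$$\operatorname{tr}(N^{1/2}\Sigma)\le n\kappa^{3/2}\delta\operatorname{tr}\Sigma.$$

*Proof.* Stack the corresponding matrices $Q_t\Theta_t$ vertically to form $A$, so that $A^\top A=N$. The matrices $A\Sigma$ and $N^{1/2}\Sigma$ have the same Gram matrix, and hence the same nuclear norm. By the triangle inequality,

$$\operatorname{tr}(N^{1/2}\Sigma)\le\|A\Sigma\|_*\le\sum_t\|Q_t\Theta_t\Sigma\|_*=\sum_t\|Q_t\Sigma_t\Theta_t^{-\top}\|_*.$$

By (1), $Q_t\Sigma_t$ is positive semidefinite with trace at most $\kappa\delta\operatorname{tr}\Sigma$. Finally, $\|\Theta_t^{-1}\|\le\kappa^{1/2}$. ∎

Zero control gives an expected cost of order $\delta T$, which through (4) would yield an error bound of order $\delta T^2$. A path adapted to each time scale saves a factor $\sqrt T$.

**Lemma 3.** *On clean inputs, $\mathbb E\,V_0/c\le360\,\kappa^{7/2}\delta\sqrt\tau\operatorname{tr}\Sigma$.*

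*Proof.* Let $m=\lfloor\log_2T\rfloor$ and $t_j=2^j-1$, so that $t_{m+1}\ge T$. Set $W_t=0$ for $t\ge T$. For $1\le j\le m+1$, define

$$H_j=2^ja\sum_{t<t_{j+1}}W_t,\qquad z_j=(I+H_j)^{-1}x,\qquad D_j=\|z_j-x\|^2+z_j^\top H_jz_j.$$

Since $h/(1+h)\le\sqrt h/2$ for $h\ge0$,

$$D_j=x^\top H_j(I+H_j)^{-1}x\le\tfrac12\,x^\top H_j^{1/2}x.$$

Lemma 2 with $n=2^{j+1}$ now gives

$$2^{-j}\,\mathbb E D_j\le2^{j/2}\sqrt a\,\kappa^{3/2}\delta\operatorname{tr}\Sigma. \tag{5}$$

Take the path with $y_0=x$ and $y_{t_j}=z_j$, interpolated linearly between these times. Stopping it at time $T$ can only reduce its cost. Its first step contributes at most $D_1$ to $\mathcal J$.

For $1\le j\le m$, consider the $2^j$ steps $t_j\le t<t_{j+1}$. Their squared increments sum to

$$2^{-j}\|z_{j+1}-z_j\|^2\le2^{1-j}\big(\|z_j-x\|^2+\|z_{j+1}-x\|^2\big).$$

By convexity, $y_{t+1}^\top W_ty_{t+1}\le z_j^\top W_tz_j+z_{j+1}^\top W_tz_{j+1}$ on these steps. Their weighted reconstruction losses therefore sum to at most

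$$2^{-j}\big(z_j^\top H_jz_j+z_{j+1}^\top H_{j+1}z_{j+1}\big).$$

It follows that

$$\mathcal J(y)\le D_1+\sum_{j=1}^m2^{1-j}(D_j+D_{j+1})\le6\sum_{j=1}^{m+1}2^{-j}D_j.$$

Apply (5), the bound $\sum_{j=1}^{m+1}2^{j/2}\le5\sqrt T$, and Lemma 1. ∎

**Proof of Theorem 1(a).** For optimal control, (4) gives

$$\mathcal E_{\rm opt}\le\frac{\kappa^2T\,\mathbb EV_0}{c\operatorname{tr}\Sigma}.$$

Lemma 3 bounds this by $360\kappa^{11/2}\delta T\sqrt\tau$. Lemma 1 for the constant path, together with (1), bounds it by $12\kappa^5\delta T\tau$.

For layer-wise control, $y_{t+1}=(I-a\Theta_t^{-1}Q_t\Theta_t)y_t$. Take a polar decomposition $\Theta_t\Sigma^{1/2}=\Sigma_t^{1/2}U_t$ with $U_t$ orthogonal, and put $q_t=U_t^\top Q_tU_t$. This is an orthogonal projection, and (1) gives

$$\Theta_t^{-1}Q_t\Theta_t\Sigma^{1/2}=\Sigma^{1/2}q_t,\qquad \|\Sigma^{1/2}q_t\|_F^2\le\kappa^2\delta\operatorname{tr}\Sigma.$$

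Hence $M\Sigma^{1/2}=\Sigma^{1/2}\Pi$, where $\Pi=(I-aq_{T-1})\cdots(I-aq_0)$.

For an orthogonal projection $q$ and vectors $v,w$, orthogonality and convexity give

$$\begin{aligned}\|(I-aq)w-v\|^2&=\|(I-q)(w-v)\|^2+\|(1-a)q(w-v)-aqv\|^2\\&\le\|w-v\|^2+a\|qv\|^2.\end{aligned}$$

Iterating from $w=v$ yields $\|(\Pi^\top-I)v\|^2\le a\sum_t\|q_tv\|^2$. Summing over the columns $v$ of $\Sigma^{1/2}$, we obtain

$$\mathbb E\|(M-I)x\|^2=\|\Sigma^{1/2}(\Pi-I)\|_F^2\le\kappa^2\delta\tau\operatorname{tr}\Sigma.$$

Multiplication by $\Theta_T$ costs one more factor $\kappa$. ∎

### A.2 Amplification of Perturbations

Put $\nu=(\kappa+\kappa^{-1})/2-1$, so that $\beta=\nu/(1+\nu)$. Interpolate an optimal path linearly. On its $t$-th segment, write

$$y(s)=y_t+s\Delta_t,\qquad V(s)=p_t^\top y(s),\qquad 0\le s\le1.$$

By (3),

$$V(s)=c(1-s)\Delta_t^\top G_t\Delta_t+y_{t+1}^\top W_ty_{t+1}+V_{t+1}.$$

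Thus $V$ is nonnegative and nonincreasing, including at the joins between segments. The argument for (4) gives, at every point of the path,

$$\|y_T-y\|^2\le\kappa TV/c. \tag{6}$$

**Lemma 4.** *The quantity $\|y\|^2V^\nu$ is nonincreasing along the interpolated optimal path.*

*Proof.* At a join, $y$ is continuous and $V$ cannot increase. On a segment, drop the index $t$ and assume $\Delta\ne0$, so that $V>0$ in its interior.

The inequality $(G-\kappa^{-1}I)(\kappa I-G)\succeq0$ implies

$$2\|\Delta\|\|G\Delta\|\le\|\Delta\|^2+\|G\Delta\|^2\le(\kappa+\kappa^{-1})\Delta^\top G\Delta.$$

Since $p=-cG\Delta$, this says $\|\Delta\|\|p\|\le-(1+\nu)\Delta^\top p$. Every eigenvalue of $\Delta p^\top+p\Delta^\top$ is at most $\|\Delta\|\|p\|+\Delta^\top p$. Hence

$$2(y^\top\Delta)(y^\top p)\le-\nu\|y\|^2\Delta^\top p,$$

and

$$\frac{d}{ds}\big(\|y\|^2V^\nu\big)=V^{\nu-1}\big(2(y^\top\Delta)(y^\top p)+\nu\|y\|^2\Delta^\top p\big)\le0.\qquad∎$$

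**Proof of Theorem 2(a).** Let $\|y_0\|=1$. Consider the path that moves linearly to zero in $\lceil\ell\rceil$ steps and then stays there, stopped at time $T$. It has $\mathcal J\le1/\ell+a\kappa\ell\le2\kappa/\ell$. Lemma 1, which does not use (1), gives

$$h:=\kappa TV_0/c\le24\kappa^4T/\ell.$$

Suppose the optimal path has $\|y_T\|>2$. Choose a point $y$ on it with $\|y\|=\|y_T\|/2$. Then $\|y\|\le\|y_T-y\|$. By (6) and Lemma 4,

$$\|y\|^{2+2\nu}\le\|y\|^2(\kappa TV/c)^\nu\le h^\nu.$$

In all cases, therefore, $\|y_T\|^2\le4\max\{1,h\}^\beta$. Multiplying by $\|\Theta_T\|^2\le\kappa$ finishes the proof. ∎

## Appendix B. Details of the Constructions

Any sequence of invertible matrices $\Theta_t$ with $\Theta_0=I$ defines a network through $\theta_t=\Theta_{t+1}\Theta_t^{-1}$. We specify the $\Theta_t$, take $x\sim N(0,\Sigma)$, and always set $\Theta_T=I$. Since $T\ge\tau\ge\tau_0$, we may assume that $T$ is large.

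### B.1 Layers That Preserve the Data Distribution

Index coordinates from zero, and put $\eta=\tfrac12\min\{1,\sqrt\kappa-1\}$.

**Lemma 5.** *Let $\Sigma$ be diagonal, with $\Sigma_{00}=1$, all other diagonal entries at least $2$, and $\operatorname{tr}\Sigma=1/\delta$. Let $v\perp e_0$ be a unit vector supported on coordinates of variance at most $\mu$. Put*

$$s=\eta/\sqrt\mu,\qquad f_\pm=\sqrt{1-s^2}\,e_0\pm sv.$$

*Let $O_\pm$ be the rotation in $\operatorname{span}(e_0,v)$ with $O_\pm^\top e_0=f_\pm$. Then*

$$\Theta_\pm(v)=\Sigma^{1/2}O_\pm\Sigma^{-1/2}$$

*has singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. A layer with $\Theta_t\in\{I,\Theta_\pm(v)\}$ has $\Sigma_t=\Sigma$ and $Q_t=e_0e_0^\top$.*

*Proof.* The matrix $O_\pm-I$ has norm at most $2s$. It is supported on coordinates with variances in $[1,\mu]$. Thus $\Theta_\pm(v)$ and its inverse both have norm at most $1+2s\sqrt\mu\le\sqrt\kappa$.

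Orthogonality of $O_\pm$ gives $\Sigma_t=\Sigma$. Discarding $e_0$ removes exactly a fraction $\delta$ of the trace, so the truncation rule discards nothing else. ∎

**Proof of Theorem 1(b).** Put

$$m=\lceil T/2\rceil,\qquad n=\lfloor T/4\rfloor,\qquad \mu=\frac\eta2\sqrt{\tau/\kappa}.$$

Take $\tau_0$ large enough that $\mu\ge2$. Let

$$\Sigma=\operatorname{diag}\big(1,\underbrace{\mu,\dots,\mu}_{n},\ \delta^{-1}-1-n\mu\big).$$

The last entry is at least $2$, because $\delta^{-1}\ge T\sqrt\tau\ge T\mu$.

For $1\le j\le n$ and $t=m+2(j-1)$, set $\Theta_t=\Theta_+(e_j)$ and $\Theta_{t+1}=\Theta_-(e_j)$. These indices are at most $T-1$. Set all other $\Theta_t=I$. Lemma 5 applies. At the two layers assigned to $j$, the matrix $W$ equals $w_\pm w_\pm^\top$, where

$$w_\pm=\sqrt{1-s^2}\,e_0\pm(\eta/\mu)e_j,\qquad\|w_\pm\|\le1.$$

Consider the input $y_0=e_j$. Moving linearly to zero during the first $m$ layers, and staying there, incurs no reconstruction loss. Hence $V_0\le c/m$. On the optimal path, with $t=m+2(j-1)$,

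$$\frac{2\eta}{\mu}\,e_j^\top y_{t+2}=w_+^\top y_{t+1}-w_-^\top y_{t+2}+w_+^\top\Delta_{t+1}.$$

The squares of the first two terms are reconstruction losses in $J$. The square of the third is at most $\kappa\|u_{t+1}\|^2$. By Cauchy–Schwarz,

$$\Big(\frac{2\eta}{\mu}\,e_j^\top y_{t+2}\Big)^2\le\Big(2+\frac\kappa c\Big)V_0\le\frac{2c+\kappa}{m}\le\frac{4\kappa}{\tau}.$$

Our choice of $\mu$ gives $|e_j^\top y_{t+2}|\le1/2$.

For $i\ge t+2$ we have $W_ie_j=0$ and $G_ie_j=e_j$. By (3), $e_j^\top p_i=0$ and $e_j^\top\Delta_i=0$ at all these layers. Therefore $|e_j^\top y_T|\le1/2$, and $\|(M-I)e_j\|\ge1/2$. Since $\Sigma$ is diagonal with trace $1/\delta$,

$$\mathcal E_{\rm opt}=\delta\sum_i\Sigma_{ii}\|(M-I)e_i\|^2\ge\frac{\delta n\mu}{4}\ge\frac{\eta}{64\sqrt\kappa}\,\delta T\sqrt\tau.\qquad∎$$

**Proof of Theorems 1(c) and 2(c).** Put $\mu=\eta^2\tau/12$, and take

$$\Sigma=\operatorname{diag}(1,2,\mu,\delta^{-1}-3-\mu),\qquad v=(e_1+e_2)/\sqrt2.$$

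For large $\tau_0$, Lemma 5 applies with $s^2=12/\tau$. Let $\Theta_1,\dots,\Theta_{T-1}$ alternate between $\Theta_+(v)$ and $\Theta_-(v)$. Then $M=\Sigma^{1/2}\Pi\Sigma^{-1/2}$, where $\Pi$ applies $I-ae_0e_0^\top$ and then the alternating contractions $I-af_\pm f_\pm^\top$. These maps preserve the plane $\operatorname{span}(e_0,v)$ and fix its orthogonal complement.

For $w$ in the plane, put $w'=(I-af_+f_+^\top)w$ and $w''=(I-af_-f_-^\top)w'$. Since $|f_-^\top w|\le|f_-^\top w'|+|f_+^\top w|$,

$$\begin{aligned}\|w\|^2-\|w''\|^2&\ge a\big((f_+^\top w)^2+(f_-^\top w')^2\big)\\&\ge\tfrac a3\big((f_+^\top w)^2+(f_-^\top w)^2\big)\ge\tfrac23as^2\|w\|^2.\end{aligned}$$

There are at least $T/4$ such pairs. The squared norm of $\Pi$ on the plane is therefore at most $e^{-\tau s^2/6}=e^{-2}$. For $i=1,2$, it follows that

$$|e_2^\top(\Pi-I)e_i|=\tfrac12|v^\top\Pi v-1|\ge\tfrac14.$$

Consequently,

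$$\mathcal E_{\rm lw}=\delta\|\Sigma^{1/2}(\Pi-I)\|_F^2\ge\delta\mu/16,\qquad L_{\rm lw}\ge(e_2^\top Me_1)^2\ge\mu/32.$$

The amplified perturbation $e_1$ satisfies $Q_0e_1=0$. ∎

### B.2 The Expanding Spiral

We first solve a planar problem with two kinds of layers, and then realize it by PCA.

- A **free** layer has $W_t=0$ and any $G_t$ with spectrum in $[\kappa^{-1},\kappa]$.
- An **active** layer has $G_t=\kappa^{-1}I$ and $W_t=\kappa^{-1}v_tv_t^\top$, for a unit vector $v_t$ of our choice.

**Lemma 6.** *For $\tau\ge\tau_0$, there is a sequence of $T$ such layers, starting with a free layer with $G_0=I$, that has an optimal path with $\|y_0\|=1$ and $\|y_T\|^2\ge b(T/\ell)^\beta$.*

*Proof.* Identify the plane with $\mathbb C$. We construct a solution of (3) by following the ratio $\sigma=cy/p$. Implied constants depend only on $\kappa$.

*Step 1: available moves.* If $G_t^{-1}p_t=gp_t$ for a complex number $g$, a free layer changes $\sigma$ to $\sigma-g$ and multiplies $y$ by $(\sigma-g)/\sigma$. Every real $g\in[\kappa^{-1},\kappa]$ is available.

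The value $g=e^{-i\varphi}$ is also available, where $\varphi\in(0,\pi/2)$ and

$$\cos\varphi=\frac{2\kappa}{1+\kappa^2}=1-\beta.$$

Indeed, $\operatorname{diag}(\kappa,\kappa^{-1})$ sends $(1,\kappa)$ to $(\kappa,1)$, which is its clockwise rotation by $\varphi$. Conjugating this matrix by a rotation gives the required $G_t^{-1}$ for any $p_t\ne0$. Put

$$\vartheta=(\pi-\varphi)/2,\qquad\gamma=\cos\vartheta.$$

Then $-e^{-i\varphi}=e^{2i\vartheta}$ and $2\gamma^2=\beta$. In particular, $0<\gamma<1/\sqrt2$.

An active layer first changes $\sigma$ to $\sigma'=\sigma-\kappa$ and multiplies $y$ by $\sigma'/\sigma$. The co-state update then replaces $1/\sigma'$ by $1/\sigma'-\zeta$, where $\zeta=W_ty_{t+1}/(cy_{t+1})$. As $v_t$ varies, $\zeta$ ranges over the whole circle

$$\operatorname{Re}\zeta=c\kappa|\zeta|^2. \tag{7}$$

*Step 2: one round.* Suppose $\sigma=Re^{i\vartheta}$ with $R\ge K\ell$, where $K=K(\kappa)$ is large. Put

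$$\rho=\sqrt{\ell/R},\qquad n=\lceil1/\rho\rceil,\qquad\varepsilon=n/R.$$

Then

$$1/R\le\varepsilon\rho,\qquad\varepsilon\le2\rho/\ell\le2\rho,\qquad c\varepsilon/R\le2\rho^3. \tag{8}$$

Use $n-1$ free layers with $g=e^{-i\varphi}$, followed by one active layer. Just before its co-state update, the ratio is

$$\sigma'=\sigma+(n-1)e^{2i\vartheta}-\kappa=\sigma\big(1+\varepsilon e^{i\vartheta}+O(\varepsilon\rho)\big). \tag{9}$$

Hence $1/\sigma'=(e^{-i\vartheta}-\varepsilon+\varepsilon\xi)/R$ for some $\xi=O(\rho)$.

We want the update to produce the ratio $R_+e^{i\vartheta}$, with $R_+=R/(1-\lambda\varepsilon)$ for a real $\lambda$. This requires

$$\zeta=\frac\varepsilon R\big(\lambda e^{-i\vartheta}-1+\xi\big).$$

Condition (7) becomes

$$\lambda\gamma-1+\operatorname{Re}\xi=\frac{c\kappa\varepsilon}{R}\,\big|\lambda e^{-i\vartheta}-1+\xi\big|^2.$$

By (8), the right side is $O(\rho)$ uniformly for $0\le\lambda\le2/\gamma$. For large $K$, the intermediate value theorem gives a solution $\lambda=1/\gamma+O(\rho)$. Enlarging $K$, we have $\lambda\ge1$ and $\lambda\varepsilon\le1/2$. Thus

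$$R+n\le R_+\le2R,\qquad\log\frac{R_+}{R}=\frac\varepsilon\gamma\big(1+O(\rho)\big). \tag{10}$$

The round multiplies $y$ by $\sigma'/\sigma$. By (9) and (10), it increases $\log|y|^2$ by

$$2\gamma\varepsilon+O(\varepsilon\rho)=\big(\beta+O(\rho)\big)\log\frac{R_+}{R}. \tag{11}$$

*Step 3: iteration.* Start with $y_0=1$, and choose $p_0$ so that $\sigma_0=K\ell e^{i\vartheta}+1$. A free layer with $G_0=I$ gives $\sigma_1=K\ell e^{i\vartheta}$ and $|y_1|\ge1/2$.

Take $\tau_0>8K$, so that $K\ell<T/8$. Perform rounds until the first time that $R\ge T/8$. By (10), the final $R$ is at most $T/4$, and the rounds use at most $T/4$ layers. The errors in (11) have a bounded sum, because

$$\sum_{\text{rounds}}\rho\log\frac{R_+}{R}\le\int_{K\ell}^\infty\sqrt{\frac{2\ell}{r}}\,\frac{dr}{r}=2\sqrt{2/K}.$$

At the end of the rounds, therefore, $\log|y|^2\ge\beta\log(T/\ell)-O(1)$.

*Step 4: the terminal condition.* Put $D=\gamma R-(1+c)\kappa$. For large $\tau_0$, we have $\gamma T/16\le D\le T/4$ and $D/\lceil D\rceil\in[\kappa^{-1},1]$. Use $\lceil D\rceil$ free layers with $g=D/\lceil D\rceil$, followed by one active layer. Just before its co-state update,

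$$\sigma'=c\kappa+iR\sin\vartheta.$$

The value $\zeta=1/\sigma'$ satisfies (7), and choosing it makes the co-state zero. This stage multiplies $|y|$ by $|\sigma'|/R\ge\sin\vartheta\ge1/\sqrt2$.

We have used at most $T/2+3\le T$ layers. Fill the rest with free layers having $G_t=I$. On these layers $p=0$ and $y$ is constant. The path satisfies all of (3), so it is optimal, and it has the claimed growth. ∎

**Proof of Theorem 2(b).** Take the layers of Lemma 6. Let $0<\omega\le1/4$ satisfy $1+2\omega\le\kappa$. Define perturbed matrices $\widetilde G_t$ as follows.

- At an active layer, let $\widetilde G_t$ have eigenvalue $1/\kappa$ along $v_t$ and $(1+\omega)/\kappa$ along its orthogonal complement.
- At a free layer, raise every eigenvalue of $G_t$ below $(1+2\omega)/\kappa$ to that value.

All spectra remain in $[\kappa^{-1},\kappa]$, and $\widetilde G_0=I$. On $\mathbb R^4$, set

$$\Theta_t=\widetilde G_t^{1/2}\oplus I_2\quad(t<T),\qquad\Sigma=\operatorname{diag}\big(\kappa(1-\omega),\ \kappa(1-\omega),\ 1,\ \delta^{-1}\big).$$

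At an active layer, the smallest eigenvalue of $\Sigma_t$ is $1-\omega$. It is simple and has eigenvector $v_t$. At a free layer, both planar eigenvalues are at least $(1-\omega)(1+2\omega)>1$. The smallest eigenvalue is then $1$, along the third coordinate, and it is again simple.

At every layer, any two eigenvalues sum to at least $3/2$, whereas

$$1\le\delta\operatorname{tr}\Sigma_t\le1+\delta(1+2\kappa^2)<3/2.$$

The truncation rule therefore discards exactly the smallest eigenvector.

The control problem splits into the plane and its orthogonal complement. On the plane, its matrices are $\widetilde G_t$ and exactly the $W_t$ of Lemma 6. As $\omega\to0$ we have $\widetilde G_t\to G_t$, and the minimizer of a strictly convex quadratic depends continuously on its coefficients. For sufficiently small $\omega>0$, the input of Lemma 6 therefore satisfies

$$\|My_0\|^2\ge\tfrac b2\,(T/\ell)^\beta.$$

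Finally, $\Theta_T=I$, and $Q_0y_0=0$ because layer $0$ is free. ∎
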